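# A WRONG LIMIT FOR UNSTABILIZED P1–P1 ELEMENTS ON CHEVRON MESHES, AND WHEN TO STOP THE UZAWA ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Stokes and Oseen problems on the unit square with no-slip conditions. The discrete velocities are continuous and piecewise linear, and the discrete pressures are the projections of their divergences onto continuous piecewise linear functions. This pair always satisfies a discrete inf-sup condition. We prove that on chevron meshes, for every force that drives a nonzero flow, the discrete velocities converge in $L^2$ to a wrong limit. The limit solves an explicit problem with an additional nonlocal viscosity. For such forces in $L^2$, we determine when $k=k(h)\to\infty$ steps of the nonsymmetric Uzawa algorithm, with fixed admissible parameters and zero initial guess, recover the true solution. The velocity converges in $H^1$ if and only if $kh^2\to0$, and the pressure converges in $L^2$ if and only if $kh\to0$. On the uniform mesh with parallel diagonals the discrete velocities converge, but for forces in $L^2$ the discrete pressures converge if and only if the wall shear vanishes. On both meshes the inf-sup constant has exact order $h$.

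*Key words and phrases.* Uzawa algorithms, Oseen problem, equal order elements, spurious modes, homogenization.

## 1. Introduction

We consider the discretization proposed by Bacuta, McCracken and Shu [2, Section 5] for Uzawa algorithms of the type introduced in [6]. Only the velocity space $\mathbf V_h$ and a projection $R_h$ are chosen, and the pressure space is $Q_h=R_h\operatorname{div}\mathbf V_h$. A discrete inf-sup condition then holds by construction, so the iteration with fixed admissible parameters converges to a discrete solution $(\mathbf u_h,p_h)$. Convergence of this solution as $h\to0$ is left in [2] to further assumptions on the spaces. One of the two experiments there uses continuous piecewise linear functions for both variables on a uniform mesh, and stops the iteration once it slows down. We ask whether the theory can be extended to give convergence as $h\to0$ for this pair, and whether early stopping is needed.

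The P1–P1 pair is well known to have spurious pressure modes, see [7, Chapter 53]. For other unstable pairs, the velocity is often unaffected. For the Q1–P0 pair on uniform meshes, smooth velocities are approximated with optimal order [9], although the inf-sup constant modulo spurious modes has order $h$ and the pressure fails to converge for some data [5]. Mesh dependent results for low order triangular elements with discontinuous pressures are given in [11]. Unstable pairs can also produce spurious eigenvalues [4]. We know of no earlier proof that P1–P1 velocities can fail to converge on quasi-uniform meshes, and of no earlier identification of their limit.

We show that it is enough to take the mesh of [2] and reverse the diagonals in every second row. With no-slip conditions, the discrete velocity then converges to a wrong limit for every nonzero flow, however smooth. We use three established ideas: the modulation of a spurious mode by a slowly varying function [4, 5], the macroelement technique [12], and the oscillating test functions of homogenization theory, see e.g. [1].

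Section 2 contains the notation and the formulas for the discrete gradient. In Section 3 we find the order of the inf-sup constant. The main result on the wrong limit is proved in Section 4. In Section 5 we determine the admissible stopping indices for the Uzawa algorithm with fixed parameters. The uniform mesh of [2] is treated in Section 6.

## 2. Discrete Gradients

Let $\Omega=(0,1)^2$, $\mathbf V=H_0^1(\Omega)^2$, $Q=L_0^2(\Omega)$ and $\mathbf Z=\{\mathbf v\in\mathbf V:\operatorname{div}\mathbf v=0\}$. The $L^2$ inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$, and $|\mathbf v|=\|\nabla\mathbf v\|$. For a fixed divergence free $\mathbf w\in L^\infty(\Omega)^2$, define
$$a_0(\mathbf u,\mathbf v)=(\nabla\mathbf u,\nabla\mathbf v),\qquad a(\mathbf u,\mathbf v)=a_0(\mathbf u,\mathbf v)+((\mathbf w\cdot\nabla)\mathbf u,\mathbf v),\qquad b(\mathbf v,q)=-(\operatorname{div}\mathbf v,q).$$
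On $\mathbf V$ we have $a(\mathbf v,\mathbf v)=|\mathbf v|^2$, $a(\mathbf u,\mathbf v)\le M_a|\mathbf u||\mathbf v|$ and $\|\operatorname{div}\mathbf v\|\le|\mathbf v|$. For $\mathbf f\in\mathbf V^*$, let $(\mathbf u,p)\in\mathbf Z\times Q$ solve
$$a(\mathbf u,\mathbf v)+b(\mathbf v,p)=\langle\mathbf f,\mathbf v\rangle\quad\text{for all }\mathbf v\in\mathbf V.\tag{2.1}$$
The Stokes problem is the case $\mathbf w=0$.

Besides the continuous inf-sup condition, we use two classical facts. If $\mathbf f\in L^2(\Omega)^2$, then $\mathbf u\in H^2(\Omega)^2$ and $p\in H^1(\Omega)$, by [10] applied with the force $\mathbf f-(\mathbf w\cdot\nabla)\mathbf u$. The fields $\operatorname{curl}\psi=(\psi_y,-\psi_x)$, $\psi\in C_c^\infty(\Omega)$, are dense in $\mathbf Z$, and they are dense in the $L^2$ orthogonal complement of $\nabla H^1(\Omega)$, see [8, Chapter I].

Let $n\ge8$ be even and let $r\ge1$ be a fixed integer. Put $h=1/n$ and $\ell=h/r$. The vertex with indices $(i,j)$ is $(ih,j\ell)$. Each grid rectangle is cut by one diagonal.

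- In the **chevron mesh**, the slope of the diagonals in the strip $j\ell<y<(j+1)\ell$ has sign $(-1)^j$.
- In the **uniform mesh**, $r=1$ and all diagonals have positive slope. This is the mesh of [2].

Let $\bar Q_h$ be the space of continuous piecewise linear functions, with nodal basis $\phi_z$, interpolation operator $I_h$ and $L^2$ projection $R_h$. Define
$$\mathbf V_h=\bar Q_h^2\cap\mathbf V,\qquad Q_h=R_h\operatorname{div}\mathbf V_h,\qquad\mathbf Z_h=\{\mathbf v\in\mathbf V_h:R_h\operatorname{div}\mathbf v=0\}.$$
Then $Q_h\subset Q$ is the orthogonal complement in $\bar Q_h$ of
$$K_h=\{q\in\bar Q_h:b(\mathbf v,q)=0\text{ for all }\mathbf v\in\mathbf V_h\}.$$
We write $\Pi_h$ for the $L^2$ projection onto $Q_h$, and
$$m_h=\inf_{q\in Q_h}\sup_{\mathbf v\in\mathbf V_h}\frac{b(\mathbf v,q)}{|\mathbf v|\,\|q\|}>0.$$
The discrete solution is the unique pair $(\mathbf u_h,p_h)\in\mathbf Z_h\times Q_h$ with
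$$a(\mathbf u_h,\mathbf v)+b(\mathbf v,p_h)=\langle\mathbf f,\mathbf v\rangle\quad\text{for all }\mathbf v\in\mathbf V_h.\tag{2.2}$$
Thus $\mathbf u_h$ is the usual unstabilized P1–P1 velocity, and $|\mathbf u_h|\le\|\mathbf f\|_{\mathbf V^*}$.

All estimates are for sufficiently small $h$. The positive constants $c,C$ may depend on $r$, the data, the relaxation parameters and fixed smooth functions, but not on $h$ or on the iteration index.

We extend the mesh periodically to the plane, and the elements of $\mathbf V_h$ by zero. The discrete gradient is
$$Dq(z)=(D_1q,D_2q)(z)=(h\ell)^{-1}\int\phi_z\nabla q.$$
A sum without indices runs over the interior vertices. For $\mathbf v\in\mathbf V_h$, $q\in\bar Q_h$ and every vertex $z$,
$$b(\mathbf v,q)=h\ell\sum\mathbf v\cdot Dq,\qquad(\operatorname{div}\mathbf v,\phi_z)=h\ell\,(D_1v_1+D_2v_2)(z).\tag{2.3}$$

If $z_\nu=(x_\nu,y_\nu)$ are the six neighbors of $z$ in counterclockwise order, the divergence theorem gives
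$$\int\phi_z\nabla q=\frac16\sum_\nu q(z_\nu)\,(y_{\nu+1}-y_{\nu-1},\ x_{\nu-1}-x_{\nu+1}).$$
Let $X$ and $Y$ be the shifts $i\to i+1$ and $j\to j+1$ of grid functions. Let $\sigma(i,j)=(-1)^j$ and $(X^{\pm\sigma}q)(i,j)=q(i\pm(-1)^j,j)$, and put
$$\delta_1=X-X^{-1},\qquad\delta_2=Y-Y^{-1},\qquad\delta_3=XY-X^{-1}Y^{-1}.$$
On the chevron mesh we obtain
$$6hD_1=2\delta_1+\sigma(X^\sigma-1)(Y+Y^{-1}),\qquad6\ell D_2=(2+X^\sigma)\delta_2,\tag{2.4}$$
and on the uniform mesh
$$6hD_1=2\delta_1-\delta_2+\delta_3,\qquad6hD_2=2\delta_2-\delta_1+\delta_3.\tag{2.5}$$
Let $\tilde D_1$ be the operator $D_1$ of (2.4) with $\sigma$ replaced by $-\sigma$. Since $\delta_2$ exchanges even and odd rows,
$$\delta_2X^\sigma=X^{-\sigma}\delta_2,\qquad\delta_2D_1=\tilde D_1\delta_2,\qquad D_1\delta_2=\delta_2\tilde D_1.\tag{2.6}$$

On both meshes $D\sigma=0$, so $\sigma$ is a spurious mode. For a smooth scalar or vector function $\varphi$, let $\varphi^\sigma$ be the piecewise linear function with nodal values $\sigma\varphi$. Let $\sigma_h$ be the step function equal to $(-1)^j$ for $j\ell<y<(j+1)\ell$. Finally, define
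$$G\varphi=(\varphi_x,-3\varphi_y),\qquad G_0\varphi=(\varphi_x,-2\varphi_x-3\varphi_y).$$

**Lemma 2.1.** *Let $\varphi$ and $\mathbf g$ be smooth on $\bar\Omega$, and let $\mathbf v\in\mathbf V_h$.*

i) *On both meshes,*
$$2h\sum\sigma\,\mathbf v\cdot\mathbf g=-(\sigma_h\partial_y\mathbf v,\mathbf g)+O(h|\mathbf v|).\tag{2.7}$$
*In particular, $h^2\sum\sigma\,\mathbf v\cdot\mathbf g=O(h|\mathbf v|)$.*

ii) *At the interior vertices of the chevron mesh,*
$$3D\varphi^\sigma=\sigma G\varphi-\tfrac h2(\varphi_{xx},2\varphi_{xy})+O(h^2).\tag{2.8}$$
*At those of the uniform mesh, with a smooth field $\mathbf g_\varphi$ independent of $h$,*
$$3D\varphi^\sigma=\sigma(G_0\varphi+h^2\mathbf g_\varphi)+O(h^3).\tag{2.9}$$

iii) *On both meshes, $\|R_h\operatorname{div}\mathbf g^\sigma\|\le C$ if $\mathbf g$ has compact support in $\Omega$.*

iv) *On the chevron mesh,*
$$\frac6\ell\,b(\mathbf v,\varphi^\sigma)=r(\partial_xv_2,\varphi_y)+r(\operatorname{div}\mathbf v,\varphi_x)-(\sigma_h\partial_y\mathbf v,G\varphi)+O(h|\mathbf v|).\tag{2.10}$$

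*Proof.* i) Each interior vertical edge belongs to two triangles of total area $h\ell$, on which $\partial_y\mathbf v$ is the difference quotient along that edge. Hence
$$(\sigma_h\partial_y\mathbf v,\mathbf g)=h\sum_{i,j}(-1)^j\big(\mathbf v(i,j+1)-\mathbf v(i,j)\big)\cdot\mathbf g\big(ih,(j+\tfrac12)\ell\big)+O(h|\mathbf v|).$$
Sum by parts in $j$, using that $\mathbf v=0$ on $\partial\Omega$ and $\mathbf g(x,y-\ell/2)+\mathbf g(x,y+\ell/2)=2\mathbf g(x,y)+O(h^2)$.

ii) On smooth functions, $X^\sigma=1+\sigma h\partial_x+\frac12h^2\partial_x^2+O(h^3)$. Thus (2.4) gives
$$6D_1\varphi^\sigma=4\sigma\varphi_x-\sigma(2\varphi_x+\sigma h\varphi_{xx})+O(h^2),\qquad6D_2\varphi^\sigma=-2\sigma(3\varphi_y+\sigma h\varphi_{xy})+O(h^2),$$
which is (2.8). The leading terms of $\delta_1\varphi^\sigma$, $\delta_2\varphi^\sigma$, $\delta_3\varphi^\sigma$ are $2h\sigma\varphi_x$, $-2h\sigma\varphi_y$, $-2h\sigma(\varphi_x+\varphi_y)$. Their expansions contain only odd powers of $h$, each with the factor $\sigma$. With (2.5), this gives (2.9).

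iii) By ii), $D_1g_1^\sigma+D_2g_2^\sigma$ is bounded. So (2.3) gives $(\operatorname{div}\mathbf g^\sigma,q)\le C\|q\|$ for $q\in\bar Q_h$.

iv) Insert (2.8) in (2.3), and use (2.7) and $\int\phi_z=h\ell$. The result is
$$\frac6\ell\,b(\mathbf v,\varphi^\sigma)=-(\sigma_h\partial_y\mathbf v,G\varphi)-r(v_1,\varphi_{xx})-2r(v_2,\varphi_{xy})+O(h|\mathbf v|).$$
Integration by parts gives (2.10). □

## 3. The Discrete Inf-Sup Constant

It is noted in [2] that $m_h$ may depend on the refinement level. In this section we determine its order.

Let $E=(6hD_1,6\ell D_2)$. Its coefficients do not depend on $h$. Let $\mathcal P$ be the space of grid functions $\chi$ that have period $6$ in both indices and satisfy $E\chi=0$.

A *patch* is a block of $8\times8$ grid rectangles in $\bar\Omega$ whose lower left vertex has even indices. Two corners of a patch lie in only one of its triangles, and we call them *isolated*. The values at these corners do not enter $Eq$ at the interior vertices of the patch. Likewise, $\Omega$ has two isolated corners, and their nodal basis functions belong to $K_h$.

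**Lemma 3.1.** *On either mesh, if $Eq=0$ at the interior vertices of a patch, then $q$ agrees on the patch with an element of $\mathcal P$, except possibly at the isolated corners.*

*Proof.* Let the indices run over $\{0,\dots,8\}^2$. The interior vertices contain a full period, so it is enough to prove periodicity.

*Chevron mesh.* The isolated corners are $(8,0)$ and $(8,8)$. We reset the values there to $q(8,2)$ and $q(8,6)$. Let $d=\delta_2q$, which is defined for $1\le j\le7$. The equation $D_2q=0$ gives
$$d(i,j)=\lambda_j(-2)^{(-1)^ji},$$
except at $i=0$ for even $j$ and at $i=8$ for odd $j$.

By (2.6), $\tilde D_1d=0$ for $1\le i\le7$ and $2\le j\le6$. For $2\le i\le6$ this equation contains no exceptional value. The sequences $(-2)^i$ and $(-2)^{-i}$ are independent, and each of $\delta_1$, $X-1$, $1-X^{-1}$ multiplies them by nonzero numbers. Hence $\lambda_j=0$ and $\lambda_{j-1}+\lambda_{j+1}=0$ for $2\le j\le6$, so all $\lambda_j$ vanish. The equations at $(1,j)$, $j=2,4,6$, now give $d(0,j)=0$. Those at $(7,j)$, $j=3,5$, give $d(8,j)=0$. Also $d(8,1)=d(8,7)=0$ by our choice at the corners. So $q$ has period $2$ in $j$.

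Let $\xi_i=q(i+1,0)-q(i,0)$ and $\zeta_i=q(i+1,1)-q(i,1)$. The equation $D_1q=0$ becomes
$$\xi_{i-1}+\xi_i+\zeta_i=0,\qquad\zeta_{i-1}+\zeta_i+\xi_{i-1}=0,\qquad1\le i\le7.$$
Thus $\xi_i=\zeta_{i-1}$, and any three consecutive terms of either sequence have sum zero. So $q$ has period $3$ in $i$.

*Uniform mesh.* By (2.5), $Eq=0$ means $\delta_1q=\delta_2q=-\delta_3q$. Call this common value $\mu$. The vertices of a mesh triangle are the midpoints of the sides of a triangle twice as large. Adding the increments of $q$ around the larger triangle shows that $\mu$ has sum zero on each triangle with three interior vertices. Hence $\mu$ depends only on $i+j$ modulo $3$, and its three values have sum zero.

Every $3$-periodic function $\theta(i+j)$ belongs to $\mathcal P$ and has $\mu=\theta(i+j+1)-\theta(i+j-1)$. By subtracting a suitable one from $q$, we may assume that $\mu=0$. Then $q$ takes equal values at opposite neighbors of each interior vertex. Apart from the isolated corners $(8,0)$ and $(0,8)$, it therefore depends only on the parities of $i$ and $j$. □

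**Theorem 3.2.** *On both meshes, $ch\le m_h\le Ch$.*

*Proof.* Let $q\in Q_h$. Let $\varepsilon$ and $\varepsilon_P$ be the Euclidean norms of $Eq$ over the interior vertices of $\Omega$ and of a patch $P$, respectively. By Lemma 3.1 and finite dimensionality, there is $\chi_P\in\mathcal P$ that differs from $q$ by at most $C\varepsilon_P$ at the non-isolated vertices of $P$.

If $P'$ is obtained by shifting $P$ by two rows or two columns, the non-isolated vertices common to $P$ and $P'$ contain a full period. So $\|\chi_P-\chi_{P'}\|_\infty\le C(\varepsilon_P+\varepsilon_{P'})$. The patches form a rectangular array with sides $O(h^{-1})$. If $\chi\in\mathcal P$ is the mean of the $\chi_P$, the discrete Poincaré inequality on this array gives
$$\sum_P\|\chi_P-\chi\|_\infty^2\le Ch^{-2}\sum_P\varepsilon_P^2\le Ch^{-2}\varepsilon^2.$$

Every vertex other than the isolated corners of $\Omega$ is a non-isolated vertex of some patch. We change $\chi$ at those two corners so that it agrees with $q$ there. Then $\chi\in K_h$, and the nodal values of $q-\chi$ have Euclidean norm at most $Ch^{-1}\varepsilon$. Since $q\perp K_h$,
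$$\|q\|\le\|q-\chi\|\le C\varepsilon.$$
Let $\mathbf v\in\mathbf V_h$ have the values $hDq$ at the interior vertices. Then $|\mathbf v|\le C\varepsilon$, and $b(\mathbf v,q)\ge ch\varepsilon^2$ by (2.3). This proves the lower bound.

For the upper bound, fix $0\ne\varphi\in C_c^\infty(\Omega)$. Let $\mathbf g=G\varphi$ on the chevron mesh and $\mathbf g=G_0\varphi$ on the uniform mesh. By Lemma 2.1 i) and ii),
$$b(\mathbf v,\Pi_h\varphi^\sigma)=b(\mathbf v,\varphi^\sigma)\le Ch|\mathbf v|\quad\text{for all }\mathbf v\in\mathbf V_h,\qquad b(\mathbf g^\sigma,\Pi_h\varphi^\sigma)\to\tfrac13\|\mathbf g\|^2>0.$$
The second relation and Lemma 2.1 iii) give $\|\Pi_h\varphi^\sigma\|\ge c$. The first then gives $m_h\le Ch$. □

## 4. The Limit Problem on Chevron Meshes

For $\mathbf v\in\mathbf V$, let $\Phi\mathbf v\in H^1(\Omega)/\mathbb R$ solve the Neumann problem
$$(G\Phi\mathbf v,G\varphi)=(\partial_xv_2,\varphi_y)\quad\text{for all }\varphi\in H^1(\Omega).\tag{4.1}$$
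Inside $\Omega$, this says that $(\partial_x^2+9\partial_y^2)\Phi\mathbf v=\partial_x\partial_yv_2$. Define the bounded symmetric form
$$a_1(\mathbf u,\mathbf v)=(G\Phi\mathbf u,G\Phi\mathbf v).$$
It satisfies
$$a_1(\mathbf v,\mathbf v)>0\quad\text{for all }0\ne\mathbf v\in\mathbf Z.\tag{4.2}$$
Indeed, every smooth function on $\bar\Omega$ has the form $\varphi_y$. So $G\Phi\mathbf v=0$ implies $\partial_xv_2=0$, and hence $v_2=0$. Then $\partial_xv_1=0$, and hence $v_1=0$.

Let $\mathbf u^*\in\mathbf Z$ be the unique solution of
$$a(\mathbf u^*,\mathbf v)+r^2a_1(\mathbf u^*,\mathbf v)=\langle\mathbf f,\mathbf v\rangle\quad\text{for all }\mathbf v\in\mathbf Z.\tag{4.3}$$

By (2.10), a bounded sequence in $\mathbf Z_h$ with a nonzero limit must oscillate from row to row. The limit $\mathbf v$ and the amplitude $\mathbf t$ of the oscillation of the $y$-derivative belong to the space
$$\mathbf W=\{(\mathbf v,\mathbf t)\in\mathbf Z\times L^2(\Omega)^2:\ (\mathbf t,G\varphi)=r(\partial_xv_2,\varphi_y)\text{ for all }\varphi\in H^1(\Omega)\}.$$
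The next lemma shows that there is no further constraint.

**Lemma 4.1.** *For every $(\mathbf v,\mathbf t)$ in a dense subspace of $\mathbf W$, there are $\mathbf v_h\in\mathbf Z_h$ on the chevron mesh such that, uniformly in $\Omega$,*
$$\mathbf v_h=\mathbf v+O(h),\qquad\partial_x\mathbf v_h=\partial_x\mathbf v+O(h),\qquad\partial_y\mathbf v_h=\partial_y\mathbf v+\sigma_h\mathbf t+O(h).\tag{4.4}$$

*Proof.* A pair belongs to $\mathbf W$ exactly when $\mathbf v\in\mathbf Z$ and the field $(t_1,-3t_2-r\partial_xv_2)$ is orthogonal to $\nabla H^1(\Omega)$. Setting this field equal to $2\operatorname{curl}\eta$, we see that the pairs
$$\mathbf v=\operatorname{curl}\psi,\qquad\mathbf t=\big(2\eta_y,\ \tfrac23\eta_x+\tfrac r3\psi_{xx}\big),\qquad\psi,\eta\in C_c^\infty(\Omega),$$
are dense in $\mathbf W$. For such a pair, let $\Psi$ be the grid function $\psi+\ell\sigma\eta$, and define
$$v_{h,1}=\frac1{18\ell}(2+X)(2+X^{-1})\delta_2\Psi,\qquad v_{h,2}=-\frac13(2+X^\sigma)\tilde D_1\Psi.$$
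For small $h$, $\mathbf v_h$ vanishes near $\partial\Omega$. We have $(2+X^\sigma)(2+X^{-\sigma})=(2+X)(2+X^{-1})$, so (2.4) and (2.6) give
$$D_1v_{h,1}=\frac1{18\ell}(2+X)(2+X^{-1})\delta_2\tilde D_1\Psi=-D_2v_{h,2}.$$
Thus $\mathbf v_h\in\mathbf Z_h$ by (2.3).

Taylor's formula gives
$$\tilde D_1\Psi=\psi_x+\sigma\big(\tfrac\ell3\eta_x-\tfrac h6\psi_{xx}\big)+O(h^2),$$
and then
$$v_{h,1}=\psi_y-\ell\sigma\eta_y+O(h^2),\qquad v_{h,2}=-\psi_x-\sigma\big(\tfrac\ell3\eta_x+\tfrac h6\psi_{xx}\big)+O(h^2).$$
So the nodal values of $\mathbf v_h$ are $\mathbf v-\frac\ell2\sigma\mathbf t+O(h^2)$. Taking difference quotients along the horizontal and vertical edges gives (4.4). □

**Theorem 4.2.** *Consider the chevron meshes with fixed $r\ge1$, and let $\mathbf f\in\mathbf V^*$.*

(i) *As $h\to0$, $\mathbf u_h\to\mathbf u^*$ weakly in $\mathbf V$ and strongly in $L^2(\Omega)^2$. Moreover,*
$$\lim_{h\to0}|\mathbf u-\mathbf u_h|^2=|\mathbf u-\mathbf u^*|^2+r^2a_1(\mathbf u^*,\mathbf u^*).\tag{4.5}$$

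(ii) *If $\mathbf u\ne0$, then $\mathbf u^*\ne\mathbf u$ and $ch^{-1}\le\|p_h\|\le Ch^{-1}$.*

(iii) *We have $\lim_{r\to\infty}\lim_{h\to0}|\mathbf u_h|=0$.*

*Proof.* (i) Every subsequence has a further subsequence along which $\mathbf u_h\rightharpoonup\bar{\mathbf u}$ in $\mathbf V$ and $\sigma_h\partial_y\mathbf u_h\rightharpoonup\bar{\mathbf t}$ in $L^2(\Omega)^2$. Let $\varphi$ be smooth on $\bar\Omega$. From $b(\mathbf u_h,I_h\varphi)=0$ we get $\bar{\mathbf u}\in\mathbf Z$. From $b(\mathbf u_h,\varphi^\sigma)=0$ and (2.10) we get $(\bar{\mathbf u},\bar{\mathbf t})\in\mathbf W$.

Any sequence $\mathbf v_h\in\mathbf V_h$ that satisfies (4.4) converges to $\mathbf v$ weakly in $\mathbf V$ and strongly in $L^2$. Therefore
$$a(\mathbf u_h,\mathbf v_h)-\langle\mathbf f,\mathbf v_h\rangle\to a(\bar{\mathbf u},\mathbf v)+(\bar{\mathbf t},\mathbf t)-\langle\mathbf f,\mathbf v\rangle.\tag{4.6}$$
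The left side vanishes for $\mathbf v_h\in\mathbf Z_h$. By Lemma 4.1,
$$a(\bar{\mathbf u},\mathbf v)+(\bar{\mathbf t},\mathbf t)=\langle\mathbf f,\mathbf v\rangle\quad\text{for all }(\mathbf v,\mathbf t)\in\mathbf W.$$

First take $\mathbf v=0$ and any $\mathbf t$ orthogonal to the closed subspace $GH^1(\Omega)$. This shows that $\bar{\mathbf t}\in GH^1(\Omega)$, and so $\bar{\mathbf t}=rG\Phi\bar{\mathbf u}$ by the definition of $\mathbf W$. Next take any $\mathbf v\in\mathbf Z$ and $\mathbf t=rG\Phi\mathbf v$. This gives (4.3), so $\bar{\mathbf u}=\mathbf u^*$ and the whole sequence converges. The convergence in $L^2$ is strong by compactness.

Finally,
$$|\mathbf u_h|^2=\langle\mathbf f,\mathbf u_h\rangle\to\langle\mathbf f,\mathbf u^*\rangle=|\mathbf u^*|^2+r^2a_1(\mathbf u^*,\mathbf u^*).\tag{4.7}$$
Expanding $|\mathbf u-\mathbf u_h|^2$ gives (4.5).

(ii) If $\mathbf u^*=\mathbf u$, then (2.1) and (4.3) give $a_1(\mathbf u,\mathbf u)=0$, contrary to (4.2). The upper bound for $p_h$ follows from (2.2) and Theorem 3.2.

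Since $\mathbf u\ne0$, the functional $\mathbf f$ does not vanish on $\mathbf Z$. Hence $\mathbf u^*\ne0$ and $\bar{\mathbf t}\ne0$. Choose $\mathbf t\in C_c^\infty(\Omega)^2$ with $(\bar{\mathbf t},\mathbf t)=-1$. The functions $\mathbf v_h=-\frac\ell2\mathbf t^\sigma$ satisfy (4.4) with $\mathbf v=0$. So $b(\mathbf v_h,p_h)\to1$ by (2.2) and (4.6). On the other hand, $b(\mathbf v_h,p_h)\le Ch\|p_h\|$ by Lemma 2.1 iii).

(iii) By (4.7), $|\mathbf u^*|$ and $r^2a_1(\mathbf u^*,\mathbf u^*)$ are bounded independently of $r$. By weak lower semicontinuity and (4.2), $\mathbf u^*\rightharpoonup0$ as $r\to\infty$. So the limit in (4.7) tends to zero. □

For $r=1$ the chevron mesh consists of congruent right isosceles triangles and has the same vertices as the mesh of [2]. Since the weak limit is wrong, local averaging of $\mathbf u_h$ cannot repair the error. A dimension count does not detect the failure either, because $\mathbf Z_h$ has asymptotically at least half the dimension of $\mathbf V_h$.

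To see the size of the effect, ignore the boundary and consider a divergence free Fourier mode with frequency $\xi$. In (4.3) its viscosity is multiplied by
$$1+\frac{r^2\xi_1^4\xi_2^2}{(\xi_1^2+9\xi_2^2)(\xi_1^2+\xi_2^2)^2}.$$
The maximum of this factor is about $1+0.05\,r^2$.

## 5. Stopping the Uzawa Algorithm

We now consider Algorithm 5.1 of [2] with zero initial guess.

**Algorithm 5.1 (NSUM-h).** *Let $\mathbf u^0=0$ and $p^0=0$. For $k=1,2,\dots$, define $(\mathbf u^k,p^k)\in\mathbf V_h\times Q_h$ by*
$$\begin{aligned}a_0(\mathbf u^k-\mathbf u^{k-1},\mathbf v)&=\beta\big(\langle\mathbf f,\mathbf v\rangle-a(\mathbf u^{k-1},\mathbf v)-b(\mathbf v,p^{k-1})\big)\quad\text{for all }\mathbf v\in\mathbf V_h,\\ p^k&=p^{k-1}-\alpha R_h\operatorname{div}\mathbf u^k.\end{aligned}$$

We assume that $\alpha$ and $\beta$ are independent of $h$ and $k$, and that
$$0<\beta<\frac2{M_a^2},\qquad0<\alpha\beta<2(1-\gamma_0),\qquad\gamma_0=(1-2\beta+\beta^2M_a^2)^{1/2}.\tag{5.1}$$
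These are the conditions of [2, Theorem 3.5], with the operator norms replaced by mesh independent bounds. For fixed $h$, the iterates tend to $(\mathbf u_h,p_h)$. By Theorem 4.2 the iteration must be stopped before it gets there.

**Theorem 5.2.** *Consider the chevron meshes with fixed $r$. Assume (5.1), $\mathbf f\in L^2(\Omega)^2$ and $\mathbf u\ne0$. Let $k=k(h)\to\infty$ as $h\to0$.*

(i) *The pressure error satisfies*
$$c\min\{kh,h^{-1}\}-o(1)\le\|p-p^k\|\le C\min\{kh,h^{-1}\}+o(1).\tag{5.2}$$
*In particular, $\|p-p^k\|\to0$ if and only if $kh\to0$.*

(ii) *We have $|\mathbf u-\mathbf u^k|\to0$ if and only if $kh^2\to0$.*

*Proof.* **Step 1: an energy inequality.** Fix $\gamma\in(\gamma_0,1)$ with $\kappa:=(2-2\gamma-\alpha\beta)/\beta>0$. As in [2], we use the norm
$$\|(\mathbf v,q)\|_*^2=\frac\gamma\beta|\mathbf v|^2+\frac1\alpha\|q\|^2.$$
Let $T_h(\mathbf v,q)=(\mathbf v',q')$ be one step of the algorithm with $\mathbf f=0$, acting on $\mathbf V_h\times\bar Q_h$. Define $L\mathbf v\in\mathbf V_h$ by $a_0(L\mathbf v,\cdot)=a_0(\mathbf v,\cdot)-\beta a(\mathbf v,\cdot)$ on $\mathbf V_h$. Expanding the square gives $|L\mathbf v|\le\gamma_0|\mathbf v|$. Since $\beta b(\mathbf v',q)=a_0(L\mathbf v-\mathbf v',\mathbf v')$,
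$$\frac\beta\alpha\big(\|q'\|^2-\|q\|^2\big)=2\beta b(\mathbf v',q)+\alpha\beta\|R_h\operatorname{div}\mathbf v'\|^2\le\gamma|\mathbf v|^2+(\gamma-2+\alpha\beta)|\mathbf v'|^2.$$
Equivalently,
$$\|T_h(\mathbf v,q)\|_*^2+\kappa|\mathbf v'|^2\le\|(\mathbf v,q)\|_*^2.\tag{5.3}$$

The same inequality holds for the corresponding operator $T$ on $\mathbf V\times Q$. So the velocity components of $T^j(\mathbf v,q)$ tend to zero. The first equation of the algorithm and the continuous inf-sup condition then show that the pressure components tend to zero as well.

**Step 2: upper bounds.** Let $e^j=(\mathbf u^j-I_h\mathbf u,\ p^j-R_hp)$. By regularity, $|\mathbf u-I_h\mathbf u|+\|p-R_hp\|\le Ch$. Hence $e^j=T_he^{j-1}+F$, where $F$ is independent of $j$ and $\|F\|_*\le Ch$. Thus
$$e^j=T_h^je^0+\sum_{i=0}^{j-1}T_h^iF.\tag{5.4}$$

By (5.3), $\omega_h(j):=\|T_h^je^0\|_*$ is nonincreasing in $j$. The orthogonal projections onto $\mathbf V_h$ and $\bar Q_h$ converge strongly to the identity, so $T_h^je^0\to-T^j(\mathbf u,p)$ for fixed $j$. By Step 1,
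$$\lim_{j\to\infty}\lim_{h\to0}\omega_h(j)=0,\qquad\text{and hence}\qquad\omega_h(k(h))\to0.\tag{5.5}$$

By (5.3), the squared norms of the velocity components of $T_h^iF$, $i\ge0$, have sum at most $Ch^2$. From (5.4) and the Cauchy–Schwarz inequality we get, for $j\ge1$,
$$|\mathbf u-\mathbf u^j|\le C\big(\omega_h(j)+h\sqrt j\big),\qquad\|p-p^j\|\le C\big(\omega_h(j)+hj\big).\tag{5.6}$$
We also have
$$(\mathbf u_h-\mathbf u^j,\ p_h-p^j)=T_h^j(\mathbf u_h,p_h).\tag{5.7}$$
So $\|p^j\|\le Ch^{-1}$ by (5.3) and Theorem 4.2. This proves the upper bound in (5.2) and the sufficiency in (ii).

**Step 3: the lower bound for the pressure.** By Theorem 4.2, there is $\delta>0$ with $|\mathbf u-\mathbf u_h|\ge2\delta$ for small $h$. By (5.5) and (5.6), there are $J$ and $s>0$ such that $|\mathbf u-\mathbf u^j|\le\delta$ for $J\le j\le sh^{-2}$ and small $h$. For these $j$ we have $|\mathbf u_h-\mathbf u^j|\ge\delta$. Summing (5.3) along (5.7) gives
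$$\frac1\alpha\|p_h-p^k\|^2+\kappa\sum_{j=1}^k|\mathbf u_h-\mathbf u^j|^2\le\frac1\alpha\|p_h\|^2+\frac\gamma\beta|\mathbf u_h|^2.$$
Expanding the first term, we obtain
$$(p^k,p_h)\ge c\min\{k,h^{-2}\}-C.$$

The sequence $hp_h$ is bounded in $Q$. By (2.2), $b(\mathbf v_h,hp_h)\to0$ for every bounded sequence $\mathbf v_h\in\mathbf V_h$. So every weak limit point of $hp_h$ is orthogonal to $\operatorname{div}\mathbf V=Q$, and $(p,hp_h)\to0$. Therefore
$$C\|p^k-p\|\ge(p^k-p,hp_h)\ge c\min\{kh,h^{-1}\}-o(1).$$

**Step 4: necessity in (ii).** Suppose that $|\mathbf u-\mathbf u^k|\to0$. By (5.4),
$$\|e^{k+1}-e^k\|_*\le2\omega_h(k)+Ch\to0.$$
For $\mathbf v\in\mathbf V_h$, the algorithm and (2.1) give
$$b(\mathbf v,p^k-\Pi_hp)=b(\mathbf v,p^k-R_hp)=a(\mathbf u-\mathbf u^k,\mathbf v)+b(\mathbf v,p-R_hp)-\beta^{-1}a_0(\mathbf u^{k+1}-\mathbf u^k,\mathbf v).$$
The right side is $o(1)|\mathbf v|$. By Theorem 3.2, $h\|p^k-\Pi_hp\|\to0$, and so $h\|p-p^k\|\to0$. The lower bound in (5.2) now gives $kh^2\to0$. □

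Estimates (5.5) and (5.6) use only the approximation properties of the spaces. So they hold on the uniform mesh too, where $k\to\infty$ and $kh\to0$ again give convergence of both variables.

## 6. The Uniform Mesh

The term of order $h$ in (2.8), which produces the form $a_1$, is absent from (2.9). On the uniform mesh the velocity has the correct limit, but the spurious modes are still excited at the walls.

**Theorem 6.1.** *Consider the uniform meshes.*

(i) *For every $\mathbf f\in\mathbf V^*$, $|\mathbf u-\mathbf u_h|\to0$.*

(ii) *Let $\mathbf f\in L^2(\Omega)^2$. If $\nabla\mathbf u=0$ on $\partial\Omega$, then $\|p-p_h\|\to0$. Otherwise, $\liminf_{h\to0}\|p-p_h\|>0$.*

Since $\mathbf u\in\mathbf Z$, the condition $\nabla\mathbf u=0$ on $\partial\Omega$ says exactly that the wall shear vanishes.

*Proof.* We recall that $a_0(\mathbf v,\mathbf v')=-h^2\sum\mathbf v\cdot\Delta_h\mathbf v'$ on $\mathbf V_h$, where $\Delta_h$ is the five point Laplacian.

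**Step 1: the velocity.** Extend $\psi\in H_0^3(\Omega)$ by zero. Let $\Psi=\psi$ at the vertices of $\Omega$ whose distance from $\partial\Omega$ is at least $2h$, and $\Psi=0$ at all other vertices. The operators in (2.5) commute, so
$$J_h\psi:=(D_2\Psi,-D_1\Psi)\in\mathbf Z_h.$$
For a triangle $\tau$, let $\omega_\tau$ be the square of side $10h$ centered at its barycenter. Then
$$\|\nabla(\operatorname{curl}\psi-J_h\psi)\|_{L^2(\tau)}\le Ch\|\nabla^3\psi\|_{L^2(\omega_\tau)}.$$
If no truncated value of $\Psi$ enters $J_h\psi$ on $\tau$, this is the Bramble–Hilbert lemma, because the stencils (2.5) differentiate quadratics exactly. Otherwise $\psi$ vanishes on a strip of width $2h$ in $\omega_\tau$, and the bound follows from the scaled Poincaré and Sobolev inequalities. Summation gives
$$|\operatorname{curl}\psi-J_h\psi|\le Ch\|\psi\|_{H^3}.\tag{6.1}$$

For every $\mathbf z_h\in\mathbf Z_h$, equations (2.1) and (2.2) give
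$$|\mathbf u_h-\mathbf z_h|^2=a(\mathbf u-\mathbf z_h,\mathbf u_h-\mathbf z_h)+b(\mathbf u_h-\mathbf z_h,p-R_hp).\tag{6.2}$$
Assertion (i) follows from (6.1), (6.2) and the density of $\operatorname{curl}C_c^\infty(\Omega)$ in $\mathbf Z$.

**Step 2: vanishing shear is sufficient.** Define a seminorm on $H_0^3(\Omega)$ by
$$\epsilon_h(\psi)=\sup_{\mathbf v\in\mathbf V_h}\frac{a(\operatorname{curl}\psi-J_h\psi,\mathbf v)}{|\mathbf v|}.$$
For $\psi\in C_c^\infty(\Omega)$, Taylor's formula and the point symmetry of $\phi_z$ give
$$J_h\psi=\operatorname{curl}\psi+O(h^2),\qquad h^2\Delta_hJ_h\psi(z)-\int\phi_z\,\Delta\operatorname{curl}\psi=O(h^4).$$
The second relation bounds the $a_0$ part of $\epsilon_h(\psi)$ by $Ch^2$. The first does the same for the convective part, after integration by parts. By (6.1) and density, $\epsilon_h(\psi)=o(h)$ for every $\psi\in H_0^3(\Omega)$. In the same way, $\|p-R_hp\|=o(h)$ for $p\in H^1(\Omega)$.

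If $\nabla\mathbf u=0$ on $\partial\Omega$, then $\mathbf u=\operatorname{curl}\psi$ with $\psi\in H_0^3(\Omega)$. By (6.2), $|\mathbf u_h-J_h\psi|=o(h)$. Hence, for $\mathbf v\in\mathbf V_h$,
$$b(\mathbf v,p_h-\Pi_hp)=a(\mathbf u-\mathbf u_h,\mathbf v)+b(\mathbf v,p-R_hp)=o(h)|\mathbf v|.$$
By Theorem 3.2, $\|p_h-\Pi_hp\|\to0$. Finally, write $p=\operatorname{div}\mathbf v$ with $\mathbf v\in\mathbf V$, and choose $\mathbf v_h\in\mathbf V_h$ tending to $\mathbf v$. Then $R_h\operatorname{div}\mathbf v_h\to p$, so $\Pi_hp\to p$.

**Step 3: vanishing shear is necessary.** Suppose that $p_h\to p$ in $L^2$ along a subsequence. For $\zeta\in C_c^\infty(0,1)$, put
$$\varphi(x,y)=\zeta\big(x-\tfrac23y\big)\theta(y),\qquad\mathbf g=G_0\varphi.$$
Here $\theta$ is a smooth cutoff equal to $1$ near $0$, with support so small that $\varphi$ vanishes near the left, right and top sides. Then $g_2$ has compact support in $\Omega$, and $g_1(x,0)=\zeta'(x)$.

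Let $\mathbf v_h=I_h\mathbf g-\mathbf g^\sigma$. It vanishes on the even rows, so $\mathbf v_h\in\mathbf V_h$, and $\mathbf v_h\rightharpoonup\mathbf g$ in $L^2$. The functions $\operatorname{div}I_h\mathbf g$ and $\partial_xg_1^\sigma$ are bounded. With Lemma 2.1 iii) applied to $(0,g_2)$, this gives $\|R_h\operatorname{div}\mathbf v_h\|\le C$. Choose $\tilde p_h\in\bar Q_h$ with $\tilde p_h\to p$ in $H^1(\Omega)$. Along the subsequence,
$$b(\mathbf v_h,p_h)=b(\mathbf v_h,p_h-\tilde p_h)+(\mathbf v_h,\nabla\tilde p_h)\to(\mathbf g,\nabla p).\tag{6.3}$$

From $b(\mathbf u_h,\varphi^\sigma)=0$, (2.9) and Lemma 2.1 i), we get
$$\sum\sigma\,\mathbf u_h\cdot\mathbf g=-h^2\sum\sigma\,\mathbf u_h\cdot\mathbf g_\varphi+O(h)=O(h).$$
At the interior vertices,
$$-\Delta_h\mathbf v_h=-\Delta\mathbf g+\sigma(\mathbf g_{xx}-\mathbf g_{yy})-4h^{-2}\sigma\mathbf g+O(h^2).$$
These two relations and Lemma 2.1 i) give
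$$a_0(\mathbf u_h,\mathbf v_h)=-(\mathbf u_h,\Delta\mathbf g)+O(h)\to(\nabla\mathbf u,\nabla\mathbf g).\tag{6.4}$$

By (i), $(\mathbf w\cdot\nabla)\mathbf u_h$ converges strongly in $L^2$. We test (2.2) with $\mathbf v_h$ and use (6.3), (6.4) and $\mathbf f=-\Delta\mathbf u+(\mathbf w\cdot\nabla)\mathbf u+\nabla p$. In the limit,
$$0=(\nabla\mathbf u,\nabla\mathbf g)+(\Delta\mathbf u,\mathbf g)=-\int_0^1\partial_yu_1(x,0)\,\zeta'(x)\,dx.$$
So $\partial_yu_1$ is constant on the bottom side. This function belongs to $H^1(\Omega)$ and vanishes on the left side. A trace in $H^{1/2}(\partial\Omega)$ cannot jump between two constants, so the constant is zero.

On the bottom side we also have $\partial_x\mathbf u=0$ and $\partial_yu_2=-\partial_xu_1=0$. Thus $\nabla\mathbf u=0$ there. The mesh is invariant under $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(1-x,1-y)$, so the same holds on the other three sides. □

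Step 3 is unchanged if any element of $K_h$ is added to $p_h$. So no other normalization of the spurious modes restores convergence.

## 7. Conclusion

The inf-sup condition that comes with the choice $Q_h=R_h\operatorname{div}\mathbf V_h$ gives convergence of the Uzawa iteration on each fixed mesh. We showed that this cannot be extended to convergence of the discretization, even for the Stokes problem with smooth data on meshes of congruent right isosceles triangles. On chevron meshes the velocity of every nonzero flow has a wrong limit, given by (4.3). On the mesh of [2], for forces in $L^2$, the pressure fails to converge unless the wall shear vanishes. In these cases early stopping is necessary, and Theorem 5.2 gives its exact range on chevron meshes.

Theorems 4.2 and 6.1 concern the discrete solution, so they apply to any solver that converges to it. Theorem 5.2 assumes fixed relaxation parameters and does not cover the variable parameters of the residual reduction method. All the results assume homogeneous boundary values, so they do not apply directly to the driven cavity computed in [2].
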